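# Optimal Recovery of Novel Mode Frequencies from the Differential Kernel Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kernel-based Entropic Novelty (KEN) method compares a generative model $P$ with a reference $Q$ through the positive eigenvalues of $C_P-\eta C_Q$, a weighted difference of kernel covariance operators. Zhang, Li, and Farnia showed that, for well-separated mixtures, the leading eigenvalues approximate the excess frequencies of the modes of $P$ in the $\ell_2$ norm. In this work, we determine how accurate this approximation can be. Under the same assumptions, we bound the $\ell_1$ error of the entire positive spectrum, with a quadratic instead of a linear dependence on the width of the modes. We then find the optimal worst-case error up to universal constants, jointly in all parameters, both over Gaussian bandwidths and over *all* continuous normalized kernels. For $k$ modes in $\mathbb R^d$ with width $s$, separation $\Delta$, and common centers under $P$ and $Q$, some kernel has vanishing error if and only if $\Delta/s\gg\sqrt{\eta+\min\{d,\log k\}}$. We also give matching bounds on the bias of the KEN score and a dimension-free guarantee for the empirical spectrum.

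## 1 Introduction

Generative models are commonly evaluated by their distance to the data [2] or by the diversity of their samples [3, 4]. Neither criterion reveals which types of samples one model produces more often than another. Zhang, Li, and Farnia [1] addressed this question using the operator $C_P-\eta C_Q$, where $\eta\ge1$ is a novelty threshold. If a mode has frequency $\omega_i$ under $P$ and $\gamma_i$ under $Q$, it should contribute the eigenvalue $\max\{\omega_i-\eta\gamma_i,0\}$. Their KEN score is an entropy of the positive eigenvalues.

The main theorem of [1] supports this interpretation with an $\ell_2$ bound on the top $k$ eigenvalues. Consider modes with total variance $s^2$, separation $\Delta$, and the same centers in both distributions. Even at the best bandwidth, that theorem guarantees no better than order $\min\{1,\eta s/\Delta\}$. It also leaves open the total mass of the remaining positive eigenvalues, all of which enter the KEN score.

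We show that in this setting the worst-case $\ell_1$ error of the whole positive spectrum, at the best Gaussian bandwidth, has exact order

$$
\min\Bigl\{1,\ \frac{s^2}{\Delta^2}\Bigl(\eta+\min\{d,\log k\}+\log\frac{\Delta}{s}\Bigr)\Bigr\}.
$$

No other kernel improves this order when $d\ge\log(\Delta^2/s^2)$. In lower dimensions, a compactly supported kernel is optimal. The term containing $\eta$ cannot be avoided by any procedure, even one that knows $P$ and $Q$ exactly. Our results also allow the centers to shift between the two distributions. The contributions are as follows:

- Strengthening the main theorem of [1] to an $\ell_1$ bound that is second order in the mode widths,
- Determining the optimal error over Gaussian bandwidths and over all kernels,
- Finding the exact order of the worst-case bias of the KEN score for separated modes,
- Bounding the error of the empirical spectrum with no dependence on the dimension.

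## 2 Related Work

**Spectral evaluation of generative models.** The Vendi [3] and RKE [4] scores measure diversity through the spectrum of one kernel covariance operator, and [7] studies their convergence from samples. The differential method of [1] has been accelerated with random features [5] and extended to prompt-guided models [6]. The approximation theorems of [5, 6] compare a randomized spectrum with the exact empirical spectrum. We compare the spectrum with the underlying mode frequencies, for which the closest result we know is [1, Theorem 2].

**Kernel operators of mixtures.** References [8, 9, 10] relate the leading eigenspaces of a kernel operator or Laplacian to the components of a single mixture. Castellanos et al. [11] prove the trace-norm bound $\|C_P-C_{P'}\|_1\le 2W_1(P,P')/\sigma$ for the Gaussian kernel, where $W_1$ is the Wasserstein distance. This bound is first order in the width of a mode. Our Lemma 1 keeps their estimate for a shift of the mean and is second order in the width.

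**Origins of the proof techniques.** The overlap estimate in Theorem 1 is a rank-one form of Gao's quantum union bound [12]. We derive it from the triangular system used to analyze the Kaczmarz algorithm [13]. The test operator in Theorem 2 comes from unambiguous state discrimination [14], and we use it like a dual certificate in super-resolution [15]. Our lower bound combines noise stability, as used for locality-sensitive hashing [16], with Fourier analysis and codes, as used in metric embedding [17]. The scale $\sqrt{\min\{d,\log k\}}$ also occurs in random partitions [18] and in learning Gaussian mixtures [19]. The entropy estimate follows the idea of continuity under an energy constraint [20].

## 3 Preliminaries

### 3.1 Mixture Models and Novel Mode Frequencies

Let $P=\sum_{i=1}^k\omega_iP_i$ and $Q=\sum_{i=1}^k\gamma_iQ_i$ be mixtures on $\mathbb R^d$, where zero weights are allowed. As in [1], $P_i$ has mean $\mu_i$, $Q_i$ has mean $\mu_i'$, and both have total variance (the trace of the covariance matrix) at most $\sigma_i^2$. We write $\delta_i=\|\mu_i-\mu_i'\|$.

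Fix $\eta\ge1$ and order the modes so that $\alpha_i:=\omega_i-\eta\gamma_i$ is non-increasing. The *novel mode frequencies* are

$$
\theta_i:=\max\{\alpha_i,0\}\quad(i\le k),\qquad \theta_i:=0\quad(i>k).
$$

We denote the point mass at $x$ by $[x]$. Logarithms are natural, and $\lesssim,\gtrsim,\asymp$ hide only universal constants.

### 3.2 Kernel Covariance Operators and the KEN Score

A *kernel* is a continuous positive semi-definite function $\kappa(x,y)=\langle\phi(x),\phi(y)\rangle$ with $\kappa(x,x)=1$. Unless stated otherwise, we use the Gaussian kernel $\kappa_\sigma(x,y)=\exp(-\|x-y\|^2/2\sigma^2)$. Define

$$
\Pi_x:=\phi(x)\phi(x)^\top,\qquad C_P:=\mathbb E_{X\sim P}\,\Pi_X,\qquad \Lambda:=C_P-\eta C_Q .
$$

For operators, $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_1$ are the operator, Hilbert–Schmidt, and trace norms. For a self-adjoint trace-class $A$, the sequence $\lambda(A)$ lists the positive eigenvalues in non-increasing order, padded with zeros. We abbreviate $\lambda:=\lambda(\Lambda)$. The KEN score is $H(\lambda)$, where

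$$
H(\nu):=\sum_j\nu_j\log\frac{\|\nu\|_1}{\nu_j},
$$

and its intended value is $H(\theta)$.

Put $\rho_i^2:=\sum_{j<i}\exp(-\|\mu_i'-\mu_j'\|^2/\sigma^2)$. Theorem 2 of [1] states that

$$
\sum_{i=1}^k(\lambda_i-\theta_i)^2\le R:=8\sum_{i}\frac{\omega_i\delta_i^2+(\omega_i+\eta^2\gamma_i)\sigma_i^2}{\sigma^2}+16(1+\eta)\sum_i(\omega_i+\eta\gamma_i)\rho_i^2 . \tag{1}
$$

This is informative only when $R<1$. Indeed, both sequences are sorted and sum to at most one, so $\|\lambda-\theta\|_2^2\le\lambda_1+\theta_1-2\lambda_1\theta_1\le1$.

## 4 Optimal Spectral Recovery for Mixture Models

We first bound the error for a given pair of mixtures and then optimize over the kernel. All proofs appear in the Appendix, and none of them uses (1).

### 4.1 Guarantees for the Entire Positive Spectrum

**Theorem 1.** *For all mixtures as in Section 3.1 and every $\sigma>0$,*

$$
\|\lambda-\theta\|_1\le\sum_{i=1}^k\Bigl[2\omega_i\frac{\delta_i}{\sigma}+3(\omega_i+\eta\gamma_i)\frac{\sigma_i^2}{\sigma^2}+2\theta_i\rho_i+6|\alpha_i|\rho_i^2\Bigr].
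$$

*If $R\le1$, the right-hand side is at most $\sqrt R$.*

Theorem 1 therefore implies (1), with its constants. It also replaces the $\ell_2$ error of $k$ eigenvalues by the $\ell_1$ error of all positive eigenvalues, and replaces $\sigma_i/\sigma$ by its square.

For separated modes, the dependence on $\eta$ improves further. A heavy reference mode can cancel a novel mode only through the mass that it places far from its own center. Hence $\eta$ should multiply $\sigma_i^2/\Delta^2$ instead of $\sigma_i^2/\sigma^2$, and should be absent from the overlap term. The next theorem confirms this.

**Theorem 2.** *Suppose that $\|\mu_i'-\mu_j'\|\ge\Delta>0$ for all $i\ne j$, and define*

$$
\tau:=\max_i\sum_{j\ne i}e^{-\|\mu_i'-\mu_j'\|^2/8\sigma^2},\qquad r:=\max_i\sum_{j\ne i}e^{-\|\mu_i'-\mu_j'\|^2/2\sigma^2}\le\tau^4 .
$$

*If $\tau\le1/10$, then*

$$
\|\lambda-\theta\|_1\le\mathcal B:=\sum_{i=1}^k\Bigl[3\omega_i\frac{\delta_i}{\sigma}+9\omega_i\frac{\sigma_i^2}{\sigma^2}+4\eta\gamma_i\frac{\sigma_i^2}{\Delta^2}\Bigr]+3r .
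$$

### 4.2 The Optimal Error over All Kernels

Let $\mathcal M$ be the class of pairs of $k$-component mixtures on $\mathbb R^d$ with $\sigma_i\le s$, $\delta_i\le\delta$, and $\|\mu_i'-\mu_j'\|\ge\Delta$ for $i\neq j$. The worst-case error of a kernel is $\mathrm{Err}(\kappa):=\sup_{\mathcal M}\|\lambda-\theta\|_1$. Define

$$
\epsilon:=\frac{s^2}{\Delta^2}+\frac\delta\Delta,\qquad F(L):=\min\Bigl\{1,\ (\eta+L)\frac{s^2}{\Delta^2}+\sqrt L\,\frac\delta\Delta\Bigr\}.
$$

The following is our main result.

**Theorem 3.** *Let $d\ge1$, $k\ge2$, $\eta\ge1$, and $0<\epsilon\le1/2$. Then*

$$
\inf_{\sigma>0}\mathrm{Err}(\kappa_\sigma)\asymp F(L_G),\qquad L_G:=\min\{d,\log k\}+\log\frac1\epsilon,
$$

$$
\inf_{\text{all kernels }\kappa}\mathrm{Err}(\kappa)\asymp F(L_*),\qquad L_*:=\min\Bigl\{d,\ \log\frac k\epsilon\Bigr\}.
$$

*The first rate is attained at $\sigma^2=\Delta^2/(40L_G)$. Moreover, every estimate of $\theta$ that is a function of the distributions $(P,Q)$ has worst-case $\ell_1$ error at least $\min\{\eta s^2/(8\Delta^2),\,1/2\}$ on $\mathcal M$.*

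The second infimum includes kernels that are not shift-invariant and that depend on every parameter of the class. If $d\ge\log(1/\epsilon)$, then $L_G\le2L_*$, so the Gaussian kernel is optimal among all of them.

For $\delta=0$, both rates tend to zero exactly when $(\eta+\min\{d,\log k\})s^2/\Delta^2\to0$. If in addition $\eta\ge L_G$, the Gaussian spectral method is optimal among all procedures, whether or not they use a kernel.

## 5 Accuracy of the KEN Score and the Empirical Spectrum

Entropy is not continuous in the $\ell_1$ norm on infinite sequences, so a guarantee for the score also requires control of the small eigenvalues. The dimension enters here, and it does so logarithmically.

**Theorem 4.** *(i) If $\|\lambda-\theta\|_1\le E\le1/e$ and $v:=\sum_i\omega_i\sigma_i^2/\sigma^2\le1$, then*

$$
|H(\lambda)-H(\theta)|\le2E\log\frac kE+v\log\frac{6kd}v .
$$

*(ii) In the setting of Theorem 3, suppose that $k\ge3$, $\sigma^2\le\Delta^2/(40L_G)$, and $\xi:=\frac\delta\sigma+\frac{s^2}{\sigma^2}+\frac{\eta s^2}{\Delta^2}\le\frac1{40}$. Then*

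$$
\sup_{\mathcal M}|H(\lambda)-H(\theta)|\asymp\xi\log\frac k\xi+\frac{s^2}{\sigma^2}\log d .
$$

In practice, the algorithm of [1] computes $\widehat\lambda:=\lambda(C_{\widehat P}-\eta C_{\widehat Q})$ from $n$ independent samples of $P$ and $m$ independent samples of $Q$. The empirical distributions are themselves mixtures, so our deterministic analysis applies to them.

**Theorem 5.** *Under the assumptions of Theorem 2, with $s=\max_i\sigma_i$,*

$$
\mathbb E\|\widehat\lambda-\theta\|_1\le\mathcal B+\Bigl(2+\frac{3s}\sigma\Bigr)\Bigl(\sqrt{\frac kn}+\sqrt{\frac{\eta k}m}\Bigr).
$$

Thus a reference sample size linear in $\eta$ suffices. No eigengap, eigenvalue decay, or lower bound on the weights is assumed.

## 6 Conclusion

We determined, up to universal constants, the best worst-case accuracy with which a differential kernel spectrum recovers novel mode frequencies. The analysis gives an explicit bandwidth, shows when the Gaussian kernel is optimal, and extends to the KEN score and to finite samples. Comparable optimality results for the eigenvectors, which identify the novel samples, are a natural next step.

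## 7 Limitations

Our optimality statements concern the worst case under the moment assumptions of [1], and lighter-tailed modes may allow smaller errors. Apart from the term $\eta s^2/\Delta^2$, the lower bound assumes that the kernel is chosen before the mixtures, so it does not cover kernels learned from the data. The optimal bandwidth depends on the parameters of the class. We do not claim that the sampling terms in Theorem 5 are optimal, and we report no experiments.

## A Appendix

### A.1 Proofs

We use three standard facts about self-adjoint trace-class operators. Here $A_+$ is the positive part of $A$.

- **(F1)** If $A\preceq B$, then $\lambda_j(A)\le\lambda_j(B)$. For bounded $W$, $\lambda_j(WAW^\top)\le\|W\|^2\lambda_j(A)$.
- **(F2)** $\sum_j\lambda_j(A)=\operatorname{tr}A_+=\max_{0\preceq M\preceq I}\operatorname{tr}(MA)$. In particular, $\operatorname{tr}A_+$ is subadditive. It equals $\|A\|_1/2$ when $\operatorname{tr}A=0$.
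- **(F3)** $\sum_j(\lambda_j(A)-\lambda_j(B))_+\le\operatorname{tr}(A-B)_+$. Hence $\|\lambda(A)-\lambda(B)\|_1\le\|A-B\|_1$.

Fact (F1) follows from the min-max principle. For (F3), the operator $C=B+(A-B)_+$ dominates both $A$ and $B$, so the sum is at most $\operatorname{tr}C_+-\operatorname{tr}B_+\le\operatorname{tr}(A-B)_+$.

Since $|t|=2t_+-t$, fact (F2) gives, for every $0\preceq M\preceq I$,

$$
\|\lambda(A)-\theta\|_1\le2\sum_j(\lambda_j(A)-\theta_j)_++\|\theta\|_1-\operatorname{tr}(MA). \tag{2}
$$

Each of our two upper bounds thus needs a one-sided eigenvalue estimate and one test operator $M$. Both also use the following lemma.

**Lemma 1.** *If a distribution $P'$ has mean $\mu$ and total variance at most $s^2$, then for every $z$,*

$$
\|C_{P'}-\Pi_z\|_1\le\frac{2\|\mu-z\|}\sigma+\frac{3s^2}{\sigma^2}.
$$

*Proof.* The map $\phi$ is smooth, so $x\mapsto\Pi_x$ is smooth in trace norm. Let primes denote derivatives in a unit direction at a given point. Differentiating the kernel shows that there are orthonormal $f_0,f_1,f_2$ with $\phi=f_0$, $\sigma\phi'=f_1$, and $\sigma^2\phi''=-f_0+\sqrt2f_2$. Therefore

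$$
\sigma\Pi'=f_0f_1^\top+f_1f_0^\top,\qquad \sigma^2\Pi''=2f_1f_1^\top-2f_0f_0^\top+\sqrt2\,(f_0f_2^\top+f_2f_0^\top).
$$

The nonzero eigenvalues are $\pm1$ for the first operator and $2,-1\pm\sqrt3$ for the second. Thus, at every point and in every direction,

$$
\|\Pi'\|_1\le2/\sigma,\qquad\|\Pi''\|_1\le6/\sigma^2. \tag{3}
$$

The first bound gives $\|\Pi_\mu-\Pi_z\|_1\le2\|\mu-z\|/\sigma$. In the Taylor expansion of $\Pi_X$ around $\mu$, the linear term has mean zero and the remainder has trace norm at most $3\|X-\mu\|^2/\sigma^2$. Taking expectations proves the lemma. ∎

In the next two proofs, $z_i:=\mu_i'$. The operator $\Phi$ maps the standard basis vector $e_i\in\mathbb R^k$ to $\phi(z_i)$, and $G:=\Phi^\top\Phi$. We let $\mathcal N:=\{i:\alpha_i>0\}$ and denote by $Z$ the projection of $\mathbb R^k$ onto the coordinates in $\mathcal N$.

#### A.1.1 Proof of Theorem 1

Let $\Lambda_0=\sum_i\alpha_i\Pi_{z_i}$. By (F3) and Lemma 1,

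$$
\|\lambda-\lambda(\Lambda_0)\|_1\le\sum_i\Bigl[2\omega_i\frac{\delta_i}\sigma+3(\omega_i+\eta\gamma_i)\frac{\sigma_i^2}{\sigma^2}\Bigr]. \tag{4}
$$

Write $G=I+U+U^\top$ with $U$ strictly upper triangular, and set $u_i=Ue_i$. Then $u_i\perp e_i$ and $\|u_i\|=\rho_i$. Since $(I+U)^\top(I+U)=G+U^\top U\succeq\Phi^\top\Phi$, the operator $W=\Phi(I+U)^{-1}$ has norm at most one. It satisfies $\phi(z_i)=W(e_i+u_i)$, so

$$
\Lambda_0\preceq W\Bigl[\sum_i\theta_i(e_i+u_i)(e_i+u_i)^\top\Bigr]W^\top .
$$

The operator $(e_i+u_i)(e_i+u_i)^\top-e_ie_i^\top$ has the same nonzero eigenvalues as $\begin{pmatrix}0&\rho_i\\\rho_i&\rho_i^2\end{pmatrix}$. Its positive part therefore has trace at most $\rho_i+\rho_i^2$. Comparing the bracket with $\mathrm{diag}(\theta_1,\dots,\theta_k)$ through (F1)–(F3) gives

$$
\sum_j(\lambda_j(\Lambda_0)-\theta_j)_+\le\sum_i\theta_i(\rho_i+\rho_i^2). \tag{5}
$$

Next, let $y_i=W^\top\phi(z_i)$ and $t_i=\langle y_i,e_i\rangle$. We have $\|y_i\|\le1$ and $\langle y_i,e_i+u_i\rangle=1$, so

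$$
1-t_i=\langle y_i,u_i\rangle\le\rho_i\sqrt{1-t_i^2}.
$$

Squaring gives $1-t_i\le\rho_i^2(1+t_i)$, and hence $1-t_i^2\le4\rho_i^2$.

Take $M=WZW^\top$. Then $\operatorname{tr}(M\Pi_{z_i})=\|Zy_i\|^2$, which is at least $t_i^2$ for $i\in\mathcal N$ and at most $1-t_i^2$ otherwise. Consequently,

$$
\operatorname{tr}(M\Lambda_0)\ge\|\theta\|_1-4\sum_i|\alpha_i|\rho_i^2 .
$$

Substituting this and (5) into (2), and adding (4), proves the stated bound.

For the comparison with $R$, set

$$
a^2=\sum_i\omega_i\frac{\delta_i^2}{\sigma^2},\qquad b^2=\sum_i(\omega_i+\eta\gamma_i)\frac{\sigma_i^2}{\sigma^2},\qquad c^2=\sum_i|\alpha_i|\rho_i^2 .
$$

Since $\eta\ge1$, we have $R\ge8a^2+8b^2+32c^2$. By Cauchy–Schwarz, our bound is at most $2a+3b^2+2c+6c^2$. If $R\le1$, then $b\le8^{-1/2}$ and $c\le32^{-1/2}$, so this is at most

$$
2a+1.07b+3.07c\le\Bigl(\frac48+\frac{1.07^2}8+\frac{3.07^2}{32}\Bigr)^{1/2}\sqrt R\le\sqrt R .\qquad∎
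$$

#### A.1.2 Proof of Theorem 2

Let $c_i=\min\{\omega_i,\eta\gamma_i\}$, so that $\theta_i=\omega_i-c_i$. Define the traceless operators

$$
A_i=\omega_i(C_{P_i}-\Pi_{z_i})-c_i(C_{Q_i}-\Pi_{z_i}).
$$

We will prove

$$
\|\lambda-\theta\|_1\le\frac32\sum_i\|A_i\|_1+\frac{4\eta}{\Delta^2}\sum_i\gamma_i\,\mathbb E_{Q_i}\|Y-z_i\|^2+3r. \tag{6}
$$

This implies the theorem, because Lemma 1 gives $\|A_i\|_1\le\omega_i(2\delta_i/\sigma+6\sigma_i^2/\sigma^2)$. The proof of (6) uses only the separation assumptions on the points $z_i$. It does not require them to be the means of the components.

**One-sided estimate.** By Gershgorin's theorem, $\|G-I\|\le r\le10^{-4}$. Hence $T=\sum_i\theta_i\Pi_{z_i}$ satisfies $\lambda_j(T)\le(1+r)\theta_j$ by (F1). Since $c_i\le\eta\gamma_i$, we have $\Lambda\preceq T+\sum_iA_i$. Facts (F1)–(F3) now give

$$
\sum_j(\lambda_j-\theta_j)_+\le r+\frac12\sum_i\|A_i\|_1. \tag{7}
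$$

**Test operator.** Let $M=(1-r)\Phi G^{-1}ZG^{-1}\Phi^\top$. Since $\|\Phi G^{-1}\|^2=\|G^{-1}\|\le(1-r)^{-1}$, we have $0\preceq M\preceq I$. Define

$$
\psi(x):=\operatorname{tr}(M\Pi_x)=(1-r)\|ZG^{-1}\Phi^\top\phi(x)\|^2 .
$$

As $G^{-1}\Phi^\top\phi(z_i)=e_i$, we have $\psi(z_i)=1-r$ for $i\in\mathcal N$. We claim that

$$
\psi(x)\le4\|x-z_j\|^2/\Delta^2\qquad\text{for all }x\in\mathbb R^d\text{ and }j\notin\mathcal N. \tag{8}
$$

Rescale so that $\sigma=1$, and write $u=x-z_j$. If $\|u\|>\Delta/2$, then (8) follows from $\psi\le1$. Otherwise, set

$$
w=\Phi^\top\bigl(\phi(x)-\kappa(x,z_j)\phi(z_j)\bigr).
$$

Because $Ze_j=0$, we have $\psi(x)=(1-r)\|ZG^{-1}w\|^2\le\|w\|^2/(1-r)$. The coordinate $w_j$ is zero. For $l\ne j$, put $y_l=z_l-z_j$, so that $\|u\|\le\|y_l\|/2$. Using $|e^t-1|\le|t|e^{|t|}$, we get

$$
\begin{aligned}
|w_l|&=e^{-(\|y_l\|^2+\|u\|^2)/2}\,\bigl|e^{\langle y_l,u\rangle}-1\bigr|\\
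&\le\|u\|\|y_l\|e^{-(\|y_l\|-\|u\|)^2/2}\le\|u\|\|y_l\|e^{-\|y_l\|^2/8}.
\end{aligned}
$$

Since $\|y_l\|\ge\Delta$ and $t^2e^{-t/8}\le35$ for $t\ge0$,

$$
\|w\|^2\le\frac{\|u\|^2}{\Delta^2}\sum_{l\ne j}\|y_l\|^4e^{-\|y_l\|^2/4}\le35\tau\frac{\|u\|^2}{\Delta^2}.
$$

As $35\tau/(1-r)<4$, this proves (8).

A mode $i\in\mathcal N$ contributes exactly $\theta_i\Pi_{z_i}+A_i$ to $\Lambda$. A mode $j\notin\mathcal N$ contributes at least $-\eta\gamma_jC_{Q_j}$. By (F2) and (8),

$$
\operatorname{tr}(M\Lambda)\ge(1-r)\|\theta\|_1-\frac12\sum_i\|A_i\|_1-\frac{4\eta}{\Delta^2}\sum_j\gamma_j\,\mathbb E_{Q_j}\|Y-z_j\|^2 .
$$

Substituting this and (7) into (2) gives (6). ∎

#### A.1.3 Proof of Theorem 3: Upper Bounds

We always have $\|\lambda-\theta\|_1\le2$, which accounts for the minimum in $F$. Note also that $L_G,L_*\ge1$.

**Gaussian kernel.** Suppose $\sigma^2\le\Delta^2/(40L_G)$. If $\log k\le d$, then $\tau\le ke^{-5L_G}=\epsilon^5$. Otherwise, a volume comparison shows that, for $\ell\ge1$, at most $(2\ell+3)^d\le5^{\ell d}$ centers lie at a distance in $[\ell\Delta,(\ell+1)\Delta)$ from a given center. Thus

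$$
\tau\le\sum_{\ell\ge1}5^{\ell d}e^{-5\ell^2L_G}\le\sum_{\ell\ge1}\bigl((5e^{-5})^d\epsilon^5\bigr)^\ell\le\epsilon^5 .
$$

In both cases $\tau\le1/32$ and $r\le\epsilon$. Theorem 2 gives

$$
\mathrm{Err}(\kappa_\sigma)\le\frac{3\delta}\sigma+\frac{9s^2}{\sigma^2}+\frac{4\eta s^2}{\Delta^2}+3\epsilon . \tag{9}
$$

At $\sigma^2=\Delta^2/(40L_G)$ we obtain $\mathrm{Err}(\kappa_\sigma)\lesssim F(L_G)$. If $d\ge\log(1/\epsilon)$, then $L_G\le2L_*$, and the second upper bound follows too.

**Compactly supported kernel.** In the remaining case, $L_*=d$. Let $\zeta(x)=(1-\|x\|^2)_+$ and $b=d+2$. For integers $q\geq1$, the integrals $I_q=\int\zeta^q=\pi^{d/2}\Gamma(q+1)/\Gamma(q+1+d/2)$ satisfy

$$
\frac{I_{q}}{I_{q+1}}=1+\frac d{2(q+1)},\qquad\int x_1^4\zeta^q=\frac{3I_{q+2}}{4(q+1)(q+2)}.
$$

The second identity follows by integrating by parts twice. We have

$$
\partial_1^2\zeta^b=-2b\,\zeta^{b-1}+4b(b-1)x_1^2\zeta^{b-2}.
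$$

Since $(2b-3)(2b-2)\ge3(b-1)^2$, each term has $L^2$ norm at most $2b\sqrt{I_{2b-2}}$. Also $I_{2b-2}\le(5/4)^2I_{2b}$. Hence $\|\partial_1^2\zeta^b\|\le5b\|\zeta^b\|\le15d\|\zeta^b\|$, and by rotation invariance the same holds in every direction.

Let $f$ be the multiple of $\zeta^b(4x/\Delta)$ with unit $L^2$ norm. Take the $C^2$ feature map $\phi(x)=f(\cdot-x)\in L^2(\mathbb R^d)$, and set $\sigma^2:=\Delta^2/(240d)$. Then $\|\phi''\|\le\sigma^{-2}$ and $\|\phi'\|^2=-\langle\phi,\phi''\rangle\le\sigma^{-2}$. It follows that $\|\Pi'\|_1\le2/\sigma$ and $\|\Pi''\|_1\le2\|\phi''\|+2\|\phi'\|^2\le4/\sigma^2$. So (3) holds for this kernel, and therefore so does Lemma 1.

This kernel vanishes when $\|x-y\|\ge\Delta/2$. In the proof of Theorem 2 we then have $G=I$, and $w=0$ whenever $\|u\|\le\Delta/2$. That proof applies with $r=0$ and gives $\mathrm{Err}(\kappa)\lesssim F(d)$. ∎

#### A.1.4 Proof of Theorem 3: Lower Bounds

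In the constructions below, unused modes are distant point masses with zero weights. When only one of $P_i,Q_i$ is specified, the other equals it.

**Step 1: A bound for every procedure.** Let $\|y\|=2\Delta$ and $p=\min\{s^2/(4\Delta^2),1/\eta\}\le1/8$. Consider

$$
P=[y],\qquad Q=(1-p)[0]+p[y].
$$

Taking $[y]$ and $[0]$ as the modes gives $\theta_1=1-\eta p$. We may instead take $[y]$ and $Q$ itself as the modes, because $Q$ has total variance at most $4p\Delta^2\le s^2$ and its mean is at distance $2(1-p)\Delta\ge\Delta$ from $y$. This gives $\theta_1=1$. Any function of $(P,Q)$ errs by at least $\eta p/2$ on one of these two members of $\mathcal M$, which proves the last assertion of the theorem.

Now fix a kernel $\kappa$ and any positive number $E\ge\mathrm{Err}(\kappa)$. We will show that $E\gtrsim F(L_*)$. Since $F\le1$, we may assume $E\le10^{-4}$.

**Step 2: Properties of an accurate kernel.** We establish the following.

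- **(a)** If $\|x-y\|\ge\Delta$, then $\kappa(x,y)^2\le2E$.
- **(b)** The kernel matrix $G$ of $N\le k-1$ points with pairwise distances at least $\Delta$ satisfies $\|G-I\|_1\le2EN$.
- **(c)** $\|\Pi_x-\Pi_y\|_F\le4E$ if $\|x-y\|\le\delta$, and $\|\Pi_x-\Pi_y\|_F\le\sqrt{8E}$ if $\|x-y\|\le s$.

For (a), take $P=[x]$ and $Q=[y]$ as distinct modes. Then

$$
1-E\le\lambda_1\le\lambda_1(\Pi_x-\Pi_y)=\sqrt{1-\kappa(x,y)^2}\le1-\kappa(x,y)^2/2 .
$$

For (b), let $P$ be uniform on the $N$ points and let $Q$ be a distant point mass. Since $\lambda_j\le\lambda_j(C_P)=\lambda_j(G)/N$, we get $\operatorname{tr}(I-G)_+\le EN$. The claim follows because $I-G$ is traceless.

For (c), consider any $P_1,Q_1$ with total variances at most $s^2$ and means at distance at most $\delta$. We first show that $A=C_{P_1}-C_{Q_1}$ satisfies

$$
\|A\|_1\le4E. \tag{10}
$$

Choose $1000$ points $z_l$ at distance at least $\Delta$ from each other and from the mean of $Q_1$. Applying (a) to each pair, Gershgorin's theorem gives $\|\sum_l\Pi_{z_l}\|\le1+1000\sqrt{2E}$. Therefore

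$$
\frac1{1000}\sum_l\|A\phi(z_l)\|^2\le\bigl(10^{-3}+\sqrt{2E}\bigr)\|A\|_F^2\le\frac{\|A\|_1^2}{64}.
$$

Pick $z$ among these points with $\|A\phi(z)\|\le\|A\|_1/8$. The mixtures $P=P_1$ and $Q=\eta^{-1}Q_1+(1-\eta^{-1})[z]$ have $\theta=0$ and $\Lambda=A-(\eta-1)\Pi_z$. For $W=I-\Pi_z$, we have $W\Lambda W=WAW$ and

$$
\|A-WAW\|_1=\|\Pi_zA+WA\Pi_z\|_1\le2\|A\phi(z)\|\le\|A\|_1/4 .
$$

Hence $E\ge\operatorname{tr}\Lambda_+\ge\operatorname{tr}(WAW)_+\ge\|A\|_1/2-\|A\|_1/4$, which is (10).

The choice $P_1=[x]$, $Q_1=[y]$ gives the first part of (c). For the second, take $P_1=\frac12[y]+\frac12[2x-y]$ and $Q_1=[x]$. Then

$$
\tfrac14\|\Pi_x-\Pi_y\|_F^2=\tfrac12\bigl(1-\kappa(x,y)^2\bigr)\le-\operatorname{tr}(\Pi_xA)\le\tfrac12\|A\|_1\le2E .
$$

**Step 3: Properties (a) and (b) limit the smoothness of the kernel.** Put $L=\min\{d,\log(k/E)\}$. Suppose that $h>0$ and that $\|\Pi_x-\Pi_y\|_F\le\beta$ whenever $\|x-y\|\le h$. We claim that

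$$
\beta^2\gtrsim\min\{1,\ Lh^2/\Delta^2\}. \tag{11}
$$

Subdividing a segment gives $\|\Pi_x-\Pi_y\|_F\le\beta(1+\|x-y\|/h)$ for all $x,y$. At distance $\Delta$, the left side is at least $\sqrt{2-4E}\ge1$ by (a). This proves (11) when $L<200$.

Otherwise let $D=\lfloor L/2\rfloor\ge100$. Identify $\{0,1\}^D$ with the vertices of a cube in $\mathbb R^d$ with edge length $\Delta\sqrt{8/D}$. Vertices at Hamming distance at least $D/8$ are then at Euclidean distance at least $\Delta$.

Expand $\Pi_x=\sum_{J\subseteq\{1,\dots,D\}}\widehat\Pi_J\chi_J(x)$ in Walsh characters, and put $w_J=\|\widehat\Pi_J\|_F^2$. Let $x$ be a uniform vertex, let $x\oplus a$ be its neighbor in direction $a$, and obtain $y$ by flipping each coordinate of $x$ independently with probability $1/4$. The Parseval, influence, and noise stability formulas [21, Chapters 1–2], applied coordinatewise in the Hilbert–Schmidt space, read

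$$
\sum_Jw_J=1,\qquad\mathcal I:=\sum_J|J|w_J=\frac14\sum_{a=1}^D\mathbb E\|\Pi_x-\Pi_{x\oplus a}\|_F^2,\qquad\sum_J2^{-|J|}w_J=\mathbb E\,\kappa(x,y)^2 .
$$

The subdivision bound gives $\mathcal I\le\frac{\beta^2}2(D+8\Delta^2/h^2)$. To prove (11), it therefore suffices to show that $\mathcal I\ge D/100$. Since $\log k+\log(1/E)\ge2D$, at least one of the following cases occurs.

*Case 1: $E\le e^{-D}$.* By Jensen's inequality, (a), and Hoeffding's inequality,

$$
2^{-\mathcal I}\le\mathbb E\,\kappa(x,y)^2\le2E+\mathbb P\bigl(\mathrm{Bin}(D,\tfrac14)<D/8\bigr)\le3e^{-D/32}.
$$

As $D\ge100$, this gives $\mathcal I\ge D/100$.

*Case 2: $k\ge e^D$.* Suppose that $\mathcal I<D/100$. Let $V$ be the span of the $\widehat\Pi_J$ with $|J|\le D/50$. The usual binomial estimate and Markov's inequality give

$$
\dim V\le(50e)^{D/50}\le e^{D/10},\qquad\mathbb E\|\mathrm{Proj}_V\Pi_x\|_F^2\ge\sum_{|J|\le D/50}w_J\ge\frac12 .
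$$

Take a maximal set of vertices with pairwise Hamming distances at least $D/8$, and let $N$ be its size. The Hamming balls of radius $D/8$ around these vertices cover the cube, so $N\ge e^{9D/32}$ by Hoeffding's inequality. Also $N\le2^D\le k-1$. By averaging over translations modulo 2, some translate $\mathcal C$ of this set satisfies

$$
\frac1N\sum_{x\in\mathcal C}\|\mathrm{Proj}_V\Pi_x\|_F^2\ge\frac12. \tag{12}
$$

Let $G$ be the kernel matrix of $\mathcal C$. The Gram matrix of $(\Pi_x)_{x\in\mathcal C}$ is the entrywise product $G\circ G$. The map $B\mapsto G\circ B$ preserves positivity and trace, so it does not increase the trace norm of a symmetric matrix. By (b),

$$
\|G\circ G-I\|_1=\|G\circ(G-I)\|_1\le2EN .
$$

By Ky Fan's maximum principle, the left side of (12) is at most the sum of the largest $\dim V$ eigenvalues of $(G\circ G)/N$. That sum is at most $\dim V/N+2E<1/2$, a contradiction. This completes the proof of (11).

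**Step 4: Combining the bounds.** By (c), we may apply (11) with $(h,\beta)=(s,\sqrt{8E})$ and with $(h,\beta)=(\delta,4E)$, omitting either one if its $h$ is zero. Together with Step 1, this yields $E\gtrsim F(L)$.

If $E\le\sqrt\epsilon$, then $L\ge L_*/2$, so $E\gtrsim F(L_*)$. If $E>\sqrt\epsilon$, we use $L_*\le L+\log(1/\epsilon)$ to obtain

$$
F(L_*)\le F(L)+\epsilon\bigl(1+\log(1/\epsilon)\bigr)\le F(L)+2\sqrt\epsilon\lesssim E .
$$

This proves the lower bound for every kernel.

Finally, suppose $\kappa=\kappa_\sigma$. Property (a) gives $\Delta^2/\sigma^2\ge\log\frac1{2E}\ge\frac12\log\frac1E$. Every pair $(h,\beta)$ as in Step 3 satisfies

$$
\beta^2\ge2\bigl(1-e^{-h^2/\sigma^2}\bigr)\ge\min\{1,h^2/\sigma^2\}.
$$

Combining this with (11) shows that (11) also holds for $L=\min\{d,\log k\}+\log(1/E)$. Repeating Step 4 with this $L$, and with $L_G$ in place of $L_*$, gives $E\gtrsim F(L_G)$. ∎

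#### A.1.5 Proof of Theorem 4

**Part (i).** Let $g(t)=t\log(1/t)$, so that $H(\nu)=\sum_jg(\nu_j)-g(\|\nu\|_1)$. For $a,b\in[0,1]$ with $|a-b|\le1/2$, we have $|g(a)-g(b)|\le g(|a-b|)$ [22, proof of Theorem 17.3.3]. Since $g$ is concave and is increasing on $[0,1/e]$,

$$
\sum_{j\le k}|g(\lambda_j)-g(\theta_j)|+\bigl|g(\|\lambda\|_1)-g(\|\theta\|_1)\bigr|\le kg(E/k)+g(E)\le2E\log\frac kE .
$$

It remains to bound $\sum_{j>k}g(\lambda_j)$. If $v=0$, then $C_P$ has rank at most $k$ and this sum vanishes. So assume $v>0$, and rescale so that $\sigma=1$.

For each $i$, expanding the kernel around $\mu_i$ gives an orthonormal basis, indexed by multi-indices $a\in\mathbb N^d$, in which $\phi(\mu_i+u)$ has coordinates $e^{-\|u\|^2/2}u^a/\sqrt{a!}$. The squares of the coordinates of total degree $\ell$ sum to $\mathbb P(\mathrm{Poisson}(\|u\|^2)=\ell)$. The basis vectors of degree at most $\ell$, taken over all $i$, span a space of dimension at most $k(d+1)^\ell$. By (F1) and Ky Fan's principle,

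$$
\sum_{j>k(d+1)^\ell}\lambda_j\le\sum_{j>k(d+1)^\ell}\lambda_j(C_P)\le\sum_i\omega_i\,\mathbb E_{P_i}\,\mathbb P\bigl(\mathrm{Poisson}(\|X-\mu_i\|^2)>\ell\bigr).
$$

Let $\ell(j)=\min\{\ell\ge0:j\le k(d+1)^\ell\}$. Summing over $\ell\ge0$ gives $\sum_j\ell(j)\lambda_j\le v$.

For $j>k$, put $q_j=(v/k)(2d+2)^{-\ell(j)}$. Then $\sum_{j>k}q_j\le v$ and $\log(1/q_j)\le\ell(j)\log(4kd/v)$. The inequality $g(t)\le t\log(1/q)+q/e$ now gives

$$
\sum_{j>k}g(\lambda_j)\le v\log\frac{4kd}v+\frac ve\le v\log\frac{6kd}v .
$$

**Part (ii).** Since $\epsilon\le\xi$, inequality (9) gives $\|\lambda-\theta\|_1\le12\xi<1/e$. The upper bound follows from part (i) with $E=12\xi$, using $v\le s^2/\sigma^2\le\xi$.

For the lower bound, note that $H$ is non-decreasing in each coordinate, because $\partial_jH=\log(\|\nu\|_1/\nu_j)\ge0$. Thus, if a finitely supported $\nu$ has one entry at least $1/2$ and $N$ further entries equal to $t/N$, then

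$$
H(\nu)\ge t\log\frac N{2t}. \tag{13}
$$

First let $N=k-2$, and construct the modes as follows:

- The first mode is a point mass with $\omega_1=1/2$ and $\gamma_1=0$.
- The next $N$ modes are translates of a finitely supported pair $(P_*,Q_*)$, with $\omega_i=\eta\gamma_i=1/(2N)$.
- The last mode is a point mass carrying the remaining reference weight.

Then $H(\theta)=0$. The nonzero eigenvalues of $\Lambda$ are those of $G^{1/2}SG^{1/2}$, where $G$ is the kernel matrix of all atoms and $S$ is the diagonal matrix of their signed weights. As the modes move apart, $G$ tends to a block-diagonal matrix. Hence $\lambda$ converges to the sequence consisting of $1/2$ and $N$ copies of $\lambda(C_{P_*}-C_{Q_*})/(2N)$. The number of atoms is fixed, so $H(\lambda)$ converges as well.

We make two choices of $(P_*,Q_*)$. Two point masses at distance $\delta$ give (13) with

$$
t=\tfrac12\bigl(1-e^{-\delta^2/\sigma^2}\bigr)^{1/2}\asymp\delta/\sigma .
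$$

Next, let $Q_*=[0]$ and let $P_*$ be uniform on $\{\pm se_a:a\le d\}$. The $d$ orthogonal vectors $\phi(se_a)-\phi(-se_a)$ are eigenvectors of $C_{P_*}-C_{Q_*}$ with eigenvalue $(1-e^{-2s^2/\sigma^2})/(2d)$. This gives (13) with $Nd$ in place of $N$ and

$$
t=\tfrac14\bigl(1-e^{-2s^2/\sigma^2}\bigr)\asymp s^2/\sigma^2 .
$$

For the third construction, let $N=\lfloor(k-1)/2\rfloor$, $p=s^2/(4\Delta^2)$, and $t=\eta p$. Take $N$ widely spaced pairs $x_i,y_i$ with $\|x_i-y_i\|=2\Delta$, and a distant point $x_0$. Set

$$
P=(1-t)[x_0]+\frac tN\sum_{i=1}^N[y_i],\qquad Q=\frac1N\sum_{i=1}^N\bigl((1-p)[x_i]+p[y_i]\bigr).
$$

Applying the two decompositions from Step 1 of Section A.1.4 to every pair gives $\theta=(1-t,0,\dots)$ and $\theta=(1-t,t/N,\dots,t/N,0,\dots)$. Both have the same $\lambda$, so by (13) one of them has error at least $\frac t2\log\frac N{2t}$.

In all three constructions $N\ge k/4$. Also, $t$ is comparable to the corresponding summand $\xi'$ of $\xi$, with $t\le\xi'/2$. Hence $\log\frac N{2t}\ge\log\frac k{4\xi}\ge\frac12\log\frac k\xi$. Averaging the three lower bounds proves the claim. ∎

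#### A.1.6 Proof of Theorem 5

Generate each sample together with its mode label. Let $n_i,m_i$ be the label counts, and put $\widehat\omega_i=n_i/n$ and $\widehat\gamma_i=m_i/m$. Let $\widehat P_i,\widehat Q_i$ be the empirical distributions within mode $i$, taken to be $[z_i]$ if the count is zero, where $z_i=\mu_i'$. Set $\widehat c_i=\min\{\widehat\omega_i,\eta\widehat\gamma_i\}$ and $\widehat\theta_i=\widehat\omega_i-\widehat c_i$. Inequality (6) applies to these mixtures and bounds $\|\widehat\lambda-\widehat\theta^\downarrow\|_1$, where $\downarrow$ denotes sorting.

Condition on the labels. The empirical total variances have expectation at most $\sigma_i^2$, so for nonzero counts Lemma 1 gives

$$
\mathbb E\|C_{\widehat P_i}-\Pi_{z_i}\|_1\le\frac{2\delta_i}\sigma+\frac{2s}{\sigma\sqrt{n_i}}+\frac{3\sigma_i^2}{\sigma^2},\qquad\mathbb E\|C_{\widehat Q_i}-\Pi_{z_i}\|_1\le\frac{2s}{\sigma\sqrt{m_i}}+\frac{3\sigma_i^2}{\sigma^2}.
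$$

The conditional expectation of $\mathbb E_{\widehat Q_i}\|Y-z_i\|^2$ is also at most $\sigma_i^2$. Since $\widehat c_i\le\sqrt{\eta\widehat\omega_i\widehat\gamma_i}$ and $\sum_i\sqrt{\widehat\omega_i}\le\sqrt k$,

$$
\sum_{i:\,n_i>0}\frac{\widehat\omega_i}{\sqrt{n_i}}+\sum_{i:\,m_i>0}\frac{\widehat c_i}{\sqrt{m_i}}\le\sqrt{\frac kn}+\sqrt{\frac{\eta k}m}=:\varepsilon_{n,m}.
$$

We use $\widehat c_i\le\widehat\omega_i$ in the variance terms and average over the labels. This gives

$$
\mathbb E\|\widehat\lambda-\widehat\theta^\downarrow\|_1\le\mathcal B+\frac{3s}\sigma\,\varepsilon_{n,m}.
$$

The function $u\mapsto\min\{\omega_i,u^2\}$ is $2\sqrt{\omega_i}$-Lipschitz, so

$$
|\widehat\theta_i-\theta_i|\le|\widehat\omega_i-\omega_i|+2\sqrt{\eta\omega_i}\,\bigl|\sqrt{\widehat\gamma_i}-\sqrt{\gamma_i}\bigr| .
$$

We have $\mathbb E|\widehat\omega_i-\omega_i|\le\sqrt{\omega_i/n}$. The last term vanishes if $\gamma_i=0$, and otherwise $\mathbb E(\sqrt{\widehat\gamma_i}-\sqrt{\gamma_i})^2\le\mathrm{Var}(\widehat\gamma_i)/\gamma_i\le1/m$. Summing over $i$ gives $\mathbb E\|\widehat\theta-\theta\|_1\le2\varepsilon_{n,m}$. Sorting $\widehat\theta$ does not increase its $\ell_1$ distance to the sorted sequence $\theta$, so the triangle inequality completes the proof. ∎
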